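# The Effective Temperature of the Wasserstein Proximal Gradient Algorithm with Resampled Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein proximal gradient algorithm alternates a gradient step for a potential $F$ with a JKO step for the entropy, and is an unbiased method for sampling from $\exp(-F)$. We ask what it samples from when the iterate is stored as $N$ particles in $\mathbb R^d$. Each JKO step is solved exactly, and new particles are drawn from its output, independently and without bias. Let $F$ be $C^2$, $L$-smooth and $\lambda$-strongly convex, and let the step size be $\gamma\le 1/(2L)$. We show that the law of a particle approaches a colder Gibbs measure $\exp(-F/T)$ at a linear rate, up to a Wasserstein error bounded uniformly in $N$. This error is small relative to $\sqrt{d/\lambda}$ when $\gamma L$ is small and $d\gg\log(d/\gamma\lambda)$. The temperature $T$ solves an explicit scalar equation. It equals $1/2$ up to a critical number of particles, which is at least $(2\gamma L)^{-d/2}$, and then increases to $1$. We also give a self-tuned backward step size that restores temperature $1$ for every $N$, up to an error of the same kind.

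## 1 Introduction

Sampling from $\mu_\star\propto\exp(-F)$ on $\mathbb R^d$ can be written as the minimization problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \mathcal E_F(\mu)+\mathcal H(\mu),\tag{1}$$

where $\mathcal E_F(\mu)=\int F\,\mathrm d\mu$ and $\mathcal H$ is the negative entropy. The Forward Backward (FB) scheme solves (1) by a gradient step on $\mathcal E_F$ followed by a proximal, or JKO, step on $\mathcal H$. Wibisono [16] explained why this scheme should be unbiased, unlike Langevin Monte Carlo (LMC). Salim, Korba and Luise [13] proved that it converges at the dimension free rates of the Euclidean proximal gradient algorithm.

These results concern a recursion on measures. The experiments of [13] move particles with a closed form map that is available only for Gaussians. For a general $F$, a natural substitute is to apply the FB step to the empirical measure of the particles and then to draw new particles from the result. Both operations are unbiased. We ask what their composition samples from.

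**Motivation.** Take a single particle. The JKO step of size $\gamma$ maps $\delta_y$ to $\mathcal N(y,\gamma I)$, whereas LMC adds noise of covariance $2\gamma I$. One particle therefore runs LMC with half of the noise, and targets $\exp(-2F)$. Infinitely many particles should target $\exp(-F)$. It is not clear where the crossover takes place, or whether anything simple describes it.

**Related works.** Leclerc, Mérigot, Santambrogio and Stra [11] computed the JKO step of the entropy at an empirical measure and built a deterministic particle method on it. The closest work to ours is that of Gallouët, Giton and Kobeissi [9]. They iterate inexact JKO steps for the full objective and return to $N$ points by taking barycenters of Laguerre cells. Under a separation assumption on the points, they bound the long time error by a term of order $N^{-1/(2d)}$ at fixed step size, up to logarithms and constants depending on $d$. The theory of inexact FB steps in [6] needs summable errors, so it does not cover a fixed number of particles. These analyses bound the error from above and do not identify it.

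Related effects are known for other algorithms. Entropic regularization of the JKO step adds diffusion [4], and Stein variational gradient descent underestimates variances in high dimension [2]. Our proof uses two classical tools from information theory: Shannon's lower bound on quantization [14] and soft covering [17, 10]. See [12] for another use of random coding in optimal transport.

**Contributions.** Let $\rho_T\propto\exp(-F/T)$, and let $\mathcal V(\mu)=(2\pi e)^{-1}\exp(-2\mathcal H(\mu)/d)$ be the entropy power. Define $T\in[1/2,1)$ by

$$T=1-\frac\theta2,\qquad \theta=\min\Big\{1,\ \frac{\mathcal V(\rho_T)}{\gamma N^{2/d}}\Big\}.\tag{2}$$

Assume that $F$ is $C^2$, $L$-smooth and $\lambda$-strongly convex, that $\gamma\le1/(2L)$, and that the JKO steps are exact. Our main result (Theorem 8) states that the law $\bar\mu_n$ of a uniformly chosen particle satisfies, for all $N$ and $n$,

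$$W^2(\bar\mu_n,\rho_T)\le2(1-\gamma\lambda)^nW^2(\mu_0,\rho_T)+\frac{2d}\lambda\,(4\theta\gamma L+11\eta).$$

Here $\eta$ does not depend on $N$, and is of order $\sqrt{\log(d/\gamma\lambda)/d}$ when this quantity is at most one. Thus, for small steps in high dimension, the leading effect of using finitely many particles is a change of temperature. This holds for every such potential, with no Gaussian or product structure.

We deduce upper and lower bounds on the bias (Corollary 10). In fixed dimension, we bound the long time error by $O(N^{-1/(d+16)})$ without any separation assumption (Proposition 11). Finally, we remove the change of temperature by tuning the backward step (Theorem 12).

Section 2 collects known facts and Section 3 defines the scheme. Section 4 contains its analysis, and Section 5 the self-tuned step. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

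We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with a finite second moment, and $W$ for the 2-Wasserstein distance. A measure and its density share the same symbol. We set $\mathcal H(\mu)=\int\mu\log\mu$ if $\mu$ has a density, and $\mathcal H(\mu)=+\infty$ otherwise. The Kullback-Leibler divergence is $\mathrm{KL}$, and $x_+=\max(x,0)$. For a given number $N$ of particles, we abbreviate

$$q(\mu)=N^{-2/d}\,\mathcal V(\mu).$$

### 2.2 The JKO operator

The entropy is convex along generalized geodesics and has dense domain. The following result therefore holds, including for atomic $\nu$.

**Theorem 1** ([1, Theorem 4.1.2, Lemma 9.2.7, Proposition 9.3.9]). *For $\tau>0$ and $\nu\in\mathcal P_2$, the functional $\mathcal H+W^2(\nu,\cdot)/(2\tau)$ has a unique minimizer $\mu^+=\mathrm{JKO}_{\tau\mathcal H}(\nu)$, which depends continuously on $\nu$. For every $\sigma\in\mathcal P_2$,*

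$$W^2(\mu^+,\sigma)\le W^2(\nu,\sigma)-W^2(\nu,\mu^+)+2\tau\big(\mathcal H(\sigma)-\mathcal H(\mu^+)\big).\tag{3}$$

### 2.3 Log-concave measures

Let $\rho\propto e^{-U}$ be a probability density, with $U\in C^2$ and $0\preceq\nabla^2U\preceq\beta I$. Integration by parts gives, for every $x$,

$$\int\langle\nabla U(z),z-x\rangle\,\mathrm d\rho(z)=d,\qquad\int\|\nabla U\|^2\,\mathrm d\rho\le\beta d.\tag{4}$$

By [8], $\mathrm{Var}_\rho(U)\le d$, and for $0\le a<1$,

$$\log\int e^{a(U-\int U\mathrm d\rho)}\,\mathrm d\rho\le d\big(-a-\log(1-a)\big)\le\frac{d\,a^2}{2(1-a)}.\tag{5}$$

By [5], $\rho$ satisfies a Poincaré inequality $\alpha\,\mathrm{Var}_\rho(f)\le\int\|\nabla f\|^2\mathrm d\rho$ for some $\alpha>0$. If $\nabla^2U\succeq\lambda I$ with $\lambda>0$, we take $\alpha=\lambda$. In that case Talagrand's inequality $W^2(\cdot,\rho)\le\frac2\lambda\mathrm{KL}(\cdot|\rho)$ also holds [3].

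We denote by $(P_u)$ the semigroup of the diffusion

$$\mathrm dZ_u=-\tfrac12\nabla U(Z_u)\,\mathrm du+\mathrm dB_u.\tag{6}$$

It is reversible with respect to $\rho$, and it contracts the centered functions of $L^2(\rho)$ by the factor $e^{-\alpha u/2}$ [3].

## 3 The particle Forward Backward scheme

The following assumptions are in force throughout.

- **A1.** $F$ is $C^2$, $e^{-F}$ is integrable, and $\lambda I\preceq\nabla^2F\preceq LI$ with $\lambda\ge0$.
- **A2.** $0<\gamma\le1/(2L)$, and $\mu_0\in\mathcal P_2$ has a density.

Given $\mu_n$, the scheme draws particles $X_n^1,\dots,X_n^N$ and sets

$$\hat\mu_n=\frac1N\sum_{i=1}^N\delta_{X_n^i},\qquad\nu_{n+1}=(I-\gamma\nabla F)_\#\hat\mu_n,\qquad\mu_{n+1}=\mathrm{JKO}_{\tau_n\mathcal H}(\nu_{n+1}).\tag{7}$$

The backward step size is $\tau_n=\gamma$, except in Section 5. Let $\mathcal F_n$ be generated by the particles drawn before iteration $n$, so that $\mu_n$ is $\mathcal F_n$-measurable. We assume that the resampling is independent and unbiased.

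- **B1.** Given $\mathcal F_n$, the particles $X_n^1,\dots,X_n^N$ are independent, and the average of their conditional laws is $\mu_n$.

The law of a uniformly chosen particle is then $\bar\mu_n=\mathbb E\mu_n$.

*Remark 1.* The measure $\mu_{n+1}$ consists of $N$ truncated Gaussians, each carried by a Laguerre cell of mass $1/N$ [11, 9]. Assumption **B1** covers both drawing $N$ i.i.d. points from $\mu_{n+1}$ and drawing one point from each cell.

*Remark 2.* The function $T\mapsto-\mathcal H(\rho_T)$ has derivative $\mathrm{Var}_{\rho_T}(F)/T^3$. Hence $\mathcal V(\rho_{1-\theta/2})$ is positive, continuous and nonincreasing in $\theta$, and (2) has a unique solution $\theta\in(0,1]$. We have $T=1/2$ if and only if

$$N\le N_c:=\big(\mathcal V(\rho_{1/2})/\gamma\big)^{d/2}.$$

Beyond $N_c$, the temperature increases to $1$. For example, $F=\|\cdot\|^2/2$ gives $N_c=(2\gamma)^{-d/2}$ and $1/T=\min\{2,\ 1+(2\gamma N^{2/d})^{-1}\}$.

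## 4 Non asymptotic analysis

The rates of [13] come from a discrete Evolution Variational Inequality (EVI) with respect to a fixed measure. We prove such an inequality with respect to a random measure, produced by a second particle system whose mean is exactly $\rho_T$.

### 4.1 One step from an empirical measure

The first lemma is a variant of [13, Proposition 8]. It allows atoms and keeps a dissipation term.

**Lemma 2.** *Let $\mu,\sigma\in\mathcal P_2$, $\tau>0$ and $\mu^+=\mathrm{JKO}_{\tau\mathcal H}((I-\gamma\nabla F)_\#\mu)$. Then*

$$\begin{aligned}W^2(\mu^+,\sigma)\le{}&(1-\gamma\lambda)W^2(\mu,\sigma)-(1-\gamma L)W^2(\mu,\mu^+)\\&+2\gamma\big(\mathcal E_F(\sigma)-\mathcal E_F(\mu^+)\big)+2\tau\big(\mathcal H(\sigma)-\mathcal H(\mu^+)\big).\end{aligned}$$

For smooth $\mu$ and $\tau=\gamma$, one expects $W^2(\mu,\mu^+)$ to be of order $\gamma^2$. For an empirical measure, Shannon's bound [14] can force it to be as large as the entropy term. This is the source of the change of temperature.

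**Lemma 3.** *If $\mu$ is supported on at most $N$ points and $\mathcal H(\sigma)<\infty$, then $W^2(\mu,\sigma)\ge d\,q(\sigma)$.*

### 4.2 A comparison process

Fix $\rho\propto e^{-U}$ as in Section 2.3. Put $\mathcal U(\mu)=\int U\mathrm d\mu-\int U\mathrm d\rho$, so that

$$\mathrm{KL}(\mu|\rho)=\mathcal U(\mu)+\mathcal H(\mu)-\mathcal H(\rho).\tag{8}$$

**Lemma 4.** *For every $\mu\in\mathcal P_2$:*

*(a) $0\le d+\mathcal U(\mu)\le\frac32d+\beta W^2(\mu,\rho)$;*

*(b) $d+\mathcal U(\mu)\le2d+2\,\mathrm{KL}(\mu|\rho)$;*

*(c) $(\mathcal H(\rho)-\mathcal H(\mu))_+^2\le2d\,\mathrm{KL}(\mu|\rho)$.*

Fix a time $r>0$ and set $\sigma_0=\rho$. Given $\sigma_n$, let $S_n$ be the optimal transport map from $\mu_n$ to $\sigma_n$. It exists because $\mu_n$ has a density, and it can be chosen jointly measurable [7]. Define

$$Z_n^i=S_n(X_n^i),\qquad\sigma_{n+1}=\frac1N\sum_{i=1}^NP_r(Z_n^i,\cdot).\tag{9}$$

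Our Lyapunov function is

$$A_n=\mathbb E\big[W^2(\mu_n,\sigma_n)+r\,(d+\mathcal U(\mu_n))\big].$$

The next two lemmas hold whenever $\tau_n\in[\gamma,2\gamma]$ is a measurable function of the current particles.

**Lemma 5.** *For every $n$, we have $\mathbb E\sigma_n=\rho$ and*

$$W^2(\bar\mu_n,\rho)\le\mathbb EW^2(\mu_n,\sigma_n)\le A_n,\qquad\mathbb EW^2(\hat\mu_n,\sigma_{n+1})\le A_n.$$

*If $\beta r\le1$, then $A_0\le2W^2(\mu_0,\rho)+\frac32rd$.*

We also need a lower bound on the differential entropy of $\sigma_n$. For i.i.d. points this is a soft covering estimate [17, 10]. Here the points are correlated through all earlier resampling steps. Set

$$\ell=\log\Big(10+\frac{128\,d}{\gamma\alpha}\Big),\qquad\eta=\max\Big\{\frac\ell d,\sqrt{\frac\ell d}\Big\}.$$

**Lemma 6** (Soft covering, uniformly in time). *For every $n$ and every $0<s\le1/4$,*

$$\mathbb E\,e^{s\,\mathrm{KL}(\sigma_n|\rho)}\le1+8\Big(1+\frac1{\alpha rs}\Big)\Big(\frac{q(\rho)}r\Big)^{sd/2}e^{sd(\beta r/2+3s)}.\tag{10}$$

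*Consequently, if $r\ge\gamma/(4\sqrt d)$ and $\Delta\ge\big(\frac d2\log\frac{q(\rho)}r\big)_+$, then*

$$\mathbb E\big(\mathrm{KL}(\sigma_n|\rho)-\Delta\big)_+\le d\,(\beta r/2+5\eta).\tag{11}$$

### 4.3 Discrete EVI

Let $(\theta,T)$ solve (2). We apply the construction above with

$$U=F/T,\qquad\rho=\rho_T,\qquad r=\gamma\max\Big\{\theta,\frac1{4\sqrt d}\Big\},$$

and we set $\varepsilon=4\theta\gamma L+11\eta$.

**Proposition 7** (Discrete EVI). *Assume **A1**, **A2**, **B1** and $\tau_n=\gamma$. For all $N\ge1$ and $n\ge0$,*

$$A_{n+1}\le(1-\gamma\lambda)A_n-\gamma(1-\theta)\,\mathbb E\,\mathrm{KL}(\mu_{n+1}|\rho_T)+\gamma\varepsilon d.$$

### 4.4 Convergence rates

All results of this subsection hold under the assumptions of Proposition 7.

**Theorem 8** (Effective temperature). *If $\lambda>0$, then for all $N\ge1$ and $n\ge0$,*

$$W^2(\bar\mu_n,\rho_T)\le2(1-\gamma\lambda)^nW^2(\mu_0,\rho_T)+\frac{2\varepsilon d}\lambda.$$

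Above the critical number of particles we also control the random measures $\mu_n$ themselves, without strong convexity.

**Corollary 9** (Convex case rate). *If $\lambda\ge0$ and $N>N_c$, then for $n\ge1$,*

$$\frac1n\sum_{k=1}^n\mathbb E\,\mathrm{KL}(\mu_k|\rho_T)\le\frac1{1-\theta}\Big(\frac{2W^2(\mu_0,\rho_T)+2\gamma d}{\gamma n}+\varepsilon d\Big).$$

Theorem 8 also bounds the distance to the intended target from both sides.

**Corollary 10** (Bias). *Let $\lambda>0$ and $\kappa=L/\lambda$. Every limit point $b$ of $\sqrt{\lambda/d}\;W(\bar\mu_n,\mu_\star)$ satisfies*

$$\frac\theta{4\kappa}-\sqrt{2\varepsilon}\le b\le\frac\theta2+\sqrt{2\varepsilon},\qquad\text{and}\qquad\min\Big\{1,\frac1{2\gamma LN^{2/d}}\Big\}\le\theta\le\frac1{\gamma\lambda N^{2/d}}.$$

In particular $N_c\ge(2\gamma L)^{-d/2}$. Suppose now that $\kappa$ stays bounded while $\gamma L\to0$ and $\eta\to0$. Then the normalized bias vanishes if and only if $\gamma\lambda N^{2/d}\to\infty$. At fixed $N$, decreasing the step size never raises $T$.

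The error $\varepsilon$ is designed for high dimension and does not vanish as $N\to\infty$. Another choice of $r$ covers that limit.

**Proposition 11** (Fixed dimension). *If $\lambda>0$ and $e^2N^{-2/(d+16)}\le\gamma\lambda$, then*

$$\limsup_{n\to\infty}\mathbb EW^2(\mu_n,\mu_\star)\le\frac{110\,d}{\gamma\lambda^2}\,N^{-2/(d+16)}.$$

## 5 A self-tuned backward step

Equation (2) suggests making up for the missing diffusion with a longer backward step. The required amount depends on the entropy of the target, which is unknown. It can instead be read from the distance travelled during the current iteration.

For $\tau\in[\gamma,2\gamma]$, let $\mu^\tau=\mathrm{JKO}_{\tau\mathcal H}(\nu_{n+1})$. Define $\tau_n$ as the smallest solution of the scalar equation

$$\tau=\gamma+\min\Big\{\gamma,\ \frac{1-\gamma L}{2d}\,W^2(\hat\mu_n,\mu^\tau)\Big\}.\tag{12}$$

**Theorem 12.** *Assume **A1**, **A2**, **B1** and $\lambda>0$. Then $\tau_n$ is well defined, and the scheme (7), (12) satisfies, for all $N\ge1$ and $n\ge0$,*

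$$W^2(\bar\mu_n,\mu_\star)\le2(1-\gamma\lambda)^nW^2(\mu_0,\mu_\star)+\frac{2d}\lambda\,(8\gamma L+23\eta).$$

The same rule works on both sides of the transition. For $N=1$ it gives $2\gamma/(1+\gamma L)\le\tau_n\le2\gamma$, so it recovers the noise level of LMC to leading order.

## 6 Conclusion

For smooth and strongly convex potentials, in high dimension and with small steps, resampling cools the Wasserstein proximal gradient algorithm to the temperature (2). The rule (12) removes this effect.

We assumed exact JKO steps, and we claim no computational advantage over LMC. The constants are not optimized, and the lower bound on the bias is informative only for very large $d$. We have not treated nonconvex potentials, or deterministic quantization rules such as the barycentric rule of [9].

## Appendix

We first check integrability. Let $m_2$ denote the second moment. Compare the JKO objective at $\mu_{n+1}$ with its value at a fixed Gaussian, and use $\mathcal V(\mu)\le m_2(\mu)/d$. This gives

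$$m_2(\mu_{n+1})+|\mathcal H(\mu_{n+1})|\le C\big(1+m_2(\hat\mu_n)\big),$$

uniformly in $\tau_n\in[\gamma,2\gamma]$. By **B1** and induction, these quantities have finite expectations.

### A. Proofs of Lemmas 2–5

**Proof of Lemma 2.** Let $X\sim\mu$, and let $\nu$ be the law of $Y=X-\gamma\nabla F(X)$. By gluing, choose $Z\sim\sigma$ and $X^+\sim\mu^+$ such that $(X,Z)$ and $(Y,X^+)$ are optimal couplings. Then

$$\begin{aligned}W^2(\nu,\sigma)-W^2(\nu,\mu^+)&\le\mathbb E\big[\|Y-Z\|^2-\|Y-X^+\|^2\big]\\&=\mathbb E\big[\|X-Z\|^2-\|X-X^+\|^2+2\gamma\langle\nabla F(X),Z-X^+\rangle\big].\end{aligned}$$

By **A1**,

$$\langle\nabla F(X),Z-X^+\rangle\le F(Z)-F(X^+)-\tfrac\lambda2\|X-Z\|^2+\tfrac L2\|X-X^+\|^2.$$

Insert both bounds in (3), and use $\mathbb E\|X-X^+\|^2\ge W^2(\mu,\mu^+)$. ∎

**Proof of Lemma 3.** Let $x_i$ be the atoms of $\mu$. For $v>0$, put $\psi(x)=\min_i\|x-x_i\|^2/(2v)$. Gibbs' inequality gives

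$$-\mathcal H(\sigma)\le\int\psi\,\mathrm d\sigma+\log\int e^{-\psi}\le\frac{W^2(\mu,\sigma)}{2v}+\log N+\frac d2\log(2\pi v).$$

Take $v=W^2(\mu,\sigma)/d$. ∎

**Proof of Lemma 4.** Convexity and (4) give $\int U\mathrm d\rho-U(x)\le d$ for every $x$. This is the lower bound in (a). For the upper bound, write $w=W(\mu,\rho)$. Smoothness along an optimal coupling and (4) give

$$\mathcal U(\mu)\le\sqrt{\beta d}\,w+\tfrac\beta2w^2\le\tfrac d2+\beta w^2.$$

For (b) and (c), we may assume that $K=\mathrm{KL}(\mu|\rho)$ is finite. The Donsker–Varadhan inequality and (5) yield

$$a\,\mathcal U(\mu)\le K+\frac{d\,a^2}{2(1-a)}.$$

The choice $a=1/2$ proves (b). Next, let $h=\mathcal H(\rho)-\mathcal H(\mu)$, so that $\mathcal U(\mu)=K+h$. With $v=a/(1-a)$, the same inequality reads $K\ge vh-dv^2/2$. Taking $v=h_+/d$ proves (c). ∎

**Proof of Lemma 5.** The measure $\sigma_n$ and the map $S_n$ are $\mathcal F_n$-measurable. By **B1**, given $\mathcal F_n$, the points $Z_n^i$ are independent and their laws average to $\sigma_n$. Hence $\mathbb E\sigma_{n+1}=(\mathbb E\sigma_n)P_r$, and $\mathbb E\sigma_n=\rho$ by induction. The first chain of inequalities follows from the joint convexity of $W^2$ and Lemma 4(a). The bound on $A_0$ also follows from Lemma 4(a).

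Let $J$ be an independent uniform index, and put $X=X_n^J$. Run (6) from $Z_0=Z_n^J$ with an independent Brownian motion. Then $Z_u\sim\rho$ for all $u$, and $\mathbb E\|X-Z_0\|^2=\mathbb EW^2(\mu_n,\sigma_n)$. By Itô's formula and convexity,

$$\frac{\mathrm d}{\mathrm du}\mathbb E\|X-Z_u\|^2=d+\mathbb E\langle\nabla U(Z_u),X-Z_u\rangle\le d+\mathbb E\,\mathcal U(\mu_n).$$

Thus $\mathbb E\|X-Z_r\|^2\le A_n$. Given $\mathcal F_{n+1}$, the pair $(X,Z_r)$ is a coupling of $\hat\mu_n$ and $\sigma_{n+1}$, which concludes the proof. ∎

### B. Proof of Lemma 6

Write $P=P_r$ and $p=1+s$, and let $\|\cdot\|_p$ be the norm of $L^p(\rho)$. Let $k(z,\cdot)$ be the density of $P(z,\cdot)$ with respect to $\rho$. By reversibility, $k$ is symmetric.

**Step 1: a small ball estimate.** We claim that, for every starting point $z$,

$$\mathbb E_z\,e^{-s\|Z_r-z\|^2/r}\le e^{-sd(1-s-\beta r/2)}.\tag{13}$$

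Let $(z_u)$ solve $\dot z_u=-\frac12\nabla U(z_u)$ with terminal condition $z_r=z$, and put $R_u=\|Z_u-z_u\|^2$. The drift of $R$ is at least $d-\beta R_u$, and its quadratic variation has rate $4R_u$. The function

$$a_u=\frac sr\,e^{-(\beta+2s/r)(r-u)}$$

satisfies $\dot a_u\ge\beta a_u+2a_u^2$ on $[0,r]$. By Itô's formula, $\exp(-a_uR_u+d\int_0^ua)$ is therefore a bounded supermartingale, and its initial value is at most $1$. Since $a_r=s/r$ and $\int_0^ra\ge s(1-s-\beta r/2)$, we obtain (13).

**Step 2: a moment of the kernel.** By Girsanov's theorem and Itô's formula, the law of (6) has density

$$\exp\Big(\frac{U(z)-U(B_r)}2+\int_0^r\Big(\frac{\operatorname{tr}\nabla^2U}4-\frac{\|\nabla U\|^2}8\Big)(B_u)\,\mathrm du\Big)$$

with respect to Brownian motion started at $z$. Hence, almost everywhere,

$$k(z,z')\le e^{\beta rd/4}\,(2\pi r)^{-d/2}\,\frac{e^{-\|z-z'\|^2/(2r)}}{\sqrt{\rho(z)\rho(z')}}.$$

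For the stationary diffusion, let $\Lambda=\iint k^p\,\mathrm d\rho\,\mathrm d\rho=\mathbb E\,k(Z_0,Z_r)^s$. Hölder's inequality with exponents $2,4,4$ gives

$$\Lambda\le e^{s\beta rd/4}(2\pi r)^{-sd/2}\Big(\mathbb E\,e^{-s\|Z_r-Z_0\|^2/r}\Big)^{1/2}\Big(\int\rho^{-2s}\,\mathrm d\rho\Big)^{1/2}.$$

By (5) with $a=2s\le1/2$, the last factor is at most $e^{-s\mathcal H(\rho)+2ds^2}$. Together with (13), this yields

$$N^{-s}\Lambda\le\big(q(\rho)/r\big)^{sd/2}\,e^{sd(\beta r/2+3s)}.\tag{14}$$

**Step 3: accumulation of the resampling noise.** Let $f_n=\mathrm d\sigma_n/\mathrm d\rho$ and

$$\xi_j^i=k(Z_j^i,\cdot)-\mathbb E\big[k(Z_j^i,\cdot)\,\big|\,\mathcal F_j\big].$$

Then $\int\xi_j^i\,\mathrm d\rho=0$ and $f_{j+1}=Pf_j+\frac1N\sum_i\xi_j^i$. Since $f_0=1$,

$$f_n=1+\frac1N\sum_{j<n}\sum_{i\le N}P^{n-1-j}\xi_j^i.$$

Reveal the particles in the lexicographic order of $(j,i)$. By the conditional independence in **B1**, the summands are martingale differences at almost every point of $\mathbb R^d$. For real $x,y$ we have

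$$|x+y|^p\le|x|^p+p|x|^{p-1}\operatorname{sgn}(x)\,y+2|y|^p.$$

Applying this successively gives the von Bahr–Esseen bound [15]

$$\mathbb E\|f_n\|_p^p\le1+2N^{-p}\sum_{j<n}\sum_{i\le N}\mathbb E\|P^{n-1-j}\xi_j^i\|_p^p.$$

The operator $f\mapsto P^mf-\int f\,\mathrm d\rho$ has norm at most $2$ on $L^1(\rho)$, and at most $e^{-\alpha rm/2}$ on $L^2(\rho)$. By the Riesz–Thorin theorem, the $p$-th power of its norm on $L^p(\rho)$ is at most $2^{1-s}e^{-\alpha rsm}$. The unconditional laws of $Z_j^1,\dots,Z_j^N$ average to $\rho$, so $\sum_i\mathbb E\|\xi_j^i\|_p^p\le2^pN\Lambda$. Therefore

$$\mathbb E\|f_n\|_p^p\le1+\frac{8N^{-s}\Lambda}{1-e^{-\alpha rs}}\le1+8\Big(1+\frac1{\alpha rs}\Big)N^{-s}\Lambda.$$

Jensen's inequality gives $e^{s\,\mathrm{KL}(\sigma_n|\rho)}\le\|f_n\|_p^p$. With (14), this proves (10).

**Step 4: choice of $s$.** Take $s=\frac14\min\{1,\sqrt{\ell/d}\}$. Then $s\ge1/(4\sqrt d)$, so $8/(\alpha rs)\le128d/(\gamma\alpha)$. By (10) and the assumption on $\Delta$,

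$$\mathbb E\,e^{s(\mathrm{KL}(\sigma_n|\rho)-\Delta)_+}\le1+e^{-s\Delta}\,\mathbb E\,e^{s\,\mathrm{KL}(\sigma_n|\rho)}\le e^{\ell+sd(\beta r/2+3s)}.$$

Since $\ell/(sd)=4\eta$ and $3s\le\eta$, Jensen's inequality gives (11). ∎

### C. Proof of Proposition 7

We start with a computation that also serves for Theorem 12. Let $U=F/T$ and $\rho=\rho_T$ for some $T\in[1/2,1]$, and let $0<t\le q(\rho)$. Put

$$r=\max\Big\{t,\frac\gamma{4\sqrt d}\Big\},\qquad\Delta=\frac d2\log\frac{q(\rho)}t,\qquad\delta=\frac12\log\frac1{1-\gamma L}.$$

Then (11) applies. Moreover $0\le\delta\le\gamma L$ by **A2**, and $r-t\le\gamma\eta/4$. Fix $n$ and abbreviate

$$K=\mathrm{KL}(\mu_{n+1}|\rho),\quad E=\mathcal U(\mu_{n+1}),\quad x=\frac12\log\frac{q(\mu_{n+1})}t,\quad c=\frac{1-\gamma L}d\,W^2(\hat\mu_n,\mu_{n+1}).$$

Identity (8) and Lemma 3 give

$$xd=\mathcal H(\rho)-\mathcal H(\mu_{n+1})+\Delta=E-K+\Delta,\qquad c\ge te^{2(x-\delta)}.\tag{15}$$

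Apply Lemma 2 with $\mu=\hat\mu_n$ and $\sigma=\sigma_{n+1}$, and rewrite $\mathcal H(\sigma_{n+1})$ using (8). Setting

$$M=-cd+2\tau_nxd-2\gamma TE,$$

we obtain, almost surely,

$$\begin{aligned}W^2(\mu_{n+1},\sigma_{n+1})\le{}&(1-\gamma\lambda)W^2(\hat\mu_n,\sigma_{n+1})+M\\&+2\tau_n\big(\mathrm{KL}(\sigma_{n+1}|\rho)-\Delta\big)-2(\tau_n-\gamma T)\,\mathcal U(\sigma_{n+1}).\end{aligned}$$

By Lemma 4(b),

$$r(d+E)\le t(d+E)+2(r-t)K+\gamma\eta d/2.$$

Add the last two inequalities, take expectations, and use Lemma 5:

$$\begin{aligned}A_{n+1}\le{}&(1-\gamma\lambda)A_n+\mathbb E\big[M+t(d+E)+2(r-t)K\big]+\gamma\eta d/2\\&+\mathbb E\big[2\tau_n(\mathrm{KL}(\sigma_{n+1}|\rho)-\Delta)_+\big]-\mathbb E\big[2(\tau_n-\gamma T)\,\mathcal U(\sigma_{n+1})\big].\end{aligned}\tag{16}$$

Now let $\tau_n=\gamma$, let $(\theta,T)$ solve (2), and take $t=\theta\gamma=\min\{\gamma,q(\rho)\}$. Equation (2) enters through the two identities

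$$2\gamma T=2\gamma-t,\qquad(\gamma-t)\Delta=0.$$

By (15), $c\ge t+2t(x-\delta)$. Hence

$$\begin{aligned}M&\le-td+2t\delta d+2(\gamma-t)(E-K+\Delta)-(2\gamma-t)E\\&=-t(d+E)-2(\gamma-t)K+2t\delta d.\end{aligned}$$

The last expectation in (16) vanishes, because $\tau_n$ is constant and $\mathbb E\sigma_{n+1}=\rho$. Using (11) with $\beta=L/T\le2L$, we get

$$A_{n+1}\le(1-\gamma\lambda)A_n-2(\gamma-r)\,\mathbb EK+\gamma d\,\big(2\theta\delta+2Lr+\tfrac{21}2\eta\big).$$

Finally, $2(\gamma-r)\ge\gamma(1-\theta)$, $2\theta\delta\le2\theta\gamma L$, and $2Lr\le2\theta\gamma L+\eta/4$. ∎

### D. Proofs of the results of Section 4.4

**Proof of Theorem 8 and Corollary 9.** We have $\beta r\le2\gamma L\le1$, so Lemma 5 gives $A_0\le2W^2(\mu_0,\rho_T)+\frac32rd$. If $\lambda>0$, iterating Proposition 7 yields

$$W^2(\bar\mu_n,\rho_T)\le A_n\le(1-\gamma\lambda)^nA_0+\varepsilon d/\lambda.$$

The theorem follows because $\frac32\lambda r\le\frac32Lr\le\varepsilon$. For the corollary, sum Proposition 7 over the iterations, and use $A_k\ge0$, $r\le\gamma$ and $\theta<1$. ∎

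**Proof of Corollary 10.** Translate so that $F$ is minimal at $0$. Let $X\sim\mu_\star$ and $X'\sim\rho_T$ be optimally coupled, and put $w=W(\mu_\star,\rho_T)$. By (4) and strong convexity,

$$\mathbb E\langle X',\nabla F(X')\rangle=Td,\qquad\mathbb E\|X'\|^2\le Td/\lambda,\qquad\mathbb E\|\nabla F(X')\|^2\le TLd.\tag{17}$$

The same holds for $X$ with $T=1$. Therefore

$$(1-T)d=\mathbb E\langle X-X',\nabla F(X)\rangle+\mathbb E\langle X',\nabla F(X)-\nabla F(X')\rangle\le2Lw\sqrt{d/\lambda}.$$

This gives $\sqrt{\lambda/d}\,w\ge\theta/(4\kappa)$.

For the upper bound, drive the stationary diffusions with drift $-\nabla F$ and noise coefficients $\sqrt2$ and $\sqrt{2T}$ by the same Brownian motion. Their mean squared distance $g$ satisfies $\dot g\le-2\lambda g+2d(1-\sqrt T)^2$. Hence $\sqrt{\lambda/d}\,w\le1-\sqrt T\le\theta/2$. The bounds on $b$ follow from Theorem 8 and the triangle inequality.

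Gaussians maximize entropy at a given second moment, so (17) gives $\mathcal V(\rho_T)\le T/\lambda$. Stam's inequality $\mathcal V(\rho)\int\|\nabla\log\rho\|^2\mathrm d\rho\ge d$ (see [3]) and (17) give $\mathcal V(\rho_T)\ge T/L$. Inserting these in (2) proves the bounds on $\theta$. ∎

**Proof of Proposition 11.** Let $\omega=N^{-2/(d+16)}$. Use the comparison process with $\rho=\mu_\star$ and $r=e^2\omega/\lambda\le\gamma$. Since $q(\mu_\star)\le N^{-2/d}/\lambda$, we have $(q(\mu_\star)/r)^{d/8}\le e^{-d/4}\omega^2$. Apply (10) with $s=1/4$, noting that $\beta r\le1/2$ and $e^2\omega\le1/2$. This gives

$$\mathbb E\,\mathrm{KL}(\sigma_n|\mu_\star)\le32\Big(1+\frac4{e^2\omega}\Big)\omega^2\le20\,\omega.$$

Lemma 2, Lemma 4(b) and Lemma 5 now yield

$$\begin{aligned}A_{n+1}&\le(1-\gamma\lambda)A_n-2(\gamma-r)\,\mathbb E\,\mathrm{KL}(\mu_{n+1}|\mu_\star)+2rd+40\gamma\omega\\&\le(1-\gamma\lambda)A_n+35\,\omega d/\lambda.\end{aligned}$$

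Thus $\limsup A_n\le35\,\omega d/(\gamma\lambda^2)$. By Talagrand's inequality, $\mathbb EW^2(\mu_n,\mu_\star)\le2A_n+80\,\omega/\lambda$. The claim follows from $\gamma\lambda\le1/2$. ∎

### E. Proof of Theorem 12

**The step size is well defined.** Write (3) for $\mu^\tau$ with $\sigma=\mu^{\tau'}$, exchange $\tau$ and $\tau'$, and add the two inequalities:

$$W^2(\mu^\tau,\mu^{\tau'})\le(\tau-\tau')\big(\mathcal H(\mu^{\tau'})-\mathcal H(\mu^\tau)\big).$$

So $\mathcal H(\mu^\tau)$ is monotone, hence bounded on $[\gamma,2\gamma]$, and $\tau\mapsto\mu^\tau$ is continuous. The right side of (12) is thus a continuous map of $[\gamma,2\gamma]$ into itself, and it has a smallest fixed point. This fixed point is measurable, since the map is continuous in $\tau$ and measurable in the particles.

**A scalar inequality.** If $0<t\le2\gamma$, $c\ge te^{2y}$ and $c'=\min\{c,2\gamma\}$, then

$$t-c+(t+c')y\le\tfrac13(2\gamma-t)\,y_+^2.\tag{18}$$

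Suppose first that $c\le2\gamma$. The hypothesis reads $\tanh y\le(c-t)/(c+t)$. If $y\le0$, then $y\le\tanh y$, so the left side of (18) is nonpositive. If $y>0$, then $c>t$ and the left side is at most $(c-t)(y\coth y-1)\le(c-t)y^2/3$.

If $c>2\gamma$, replace $(c,y)$ by $\big(2\gamma,\ y-\frac12\log\frac c{2\gamma}\big)$. This preserves the hypothesis and does not increase the right side. It does not decrease the left side, because $\frac{t+2\gamma}2\log\frac c{2\gamma}\le c-2\gamma$. The first case then applies.

**The recursion.** Use (16) with $T=1$, $\rho=\mu_\star$ and $t=\min\{2\gamma,q(\mu_\star)\}$. Then $(2\gamma-t)\Delta=0$, and (12) reads $2\tau_n=2\gamma+c'$. By (15), inequality (18) applies with $y=x-\delta$.

If $t<2\gamma$, then $\Delta=0$, and (15) and Lemma 4(c) give $y_+^2d\le2K$. If $t=2\gamma$, the right side of (18) is zero. In both cases,

$$\begin{aligned}M&=(c'x-c)d+2\gamma xd-2\gamma E\\&\le-td+(2\gamma-t)xd-2\gamma E+\tfrac23(2\gamma-t)K+4\gamma\delta d\\&=-t(d+E)-\tfrac13(2\gamma-t)K+4\gamma\delta d.\end{aligned}$$

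Either $r=t$ or $t<r\le\gamma/4$, so $2(r-t)\le\frac13(2\gamma-t)$. The first expectation in (16) is therefore at most $4\gamma\delta d$.

Next, $\tau_n\le2\gamma$, $\beta=L$ and $r\le2\gamma$. By (11), the second expectation in (16) is at most $4\gamma d(\gamma L+5\eta)$. Since $\mathbb E\sigma_{n+1}=\rho$, the last expectation is bounded in absolute value by

$$2\gamma\,\mathbb E|\mathcal U(\sigma_{n+1})|\le2\gamma\sqrt{\mathrm{Var}_\rho(U)}\le2\gamma\sqrt d\le2\gamma\eta d.$$

Altogether,

$$A_{n+1}\le(1-\gamma\lambda)A_n+\gamma d\,(8\gamma L+23\eta).$$

Lemma 5 gives $W^2(\bar\mu_n,\mu_\star)\le A_n$ and $A_0\le2W^2(\mu_0,\mu_\star)+3\gamma d$. Iterating the recursion and using $3\gamma d\le3\gamma Ld/\lambda$ proves the theorem. ∎
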